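# The exact order of convergence for Stokes control problems with general convex state constraints on polygons and convex polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite element approximations of an optimal control problem for the Stokes equations with box constraints on the control. The velocity is confined to an arbitrary closed convex subset of $L^\infty$, subject to a Slater condition. The domain is a simply connected Lipschitz polygon or a convex polyhedron. On quasi-uniform meshes, and for elements of fixed degree that satisfy the usual maximum norm estimate, the worst-case order of convergence is shown to be exactly $\kappa/2$. Here $\kappa$ is the leading singular exponent of the domain, truncated at 2. The lower bound is attained by a single problem with a nonlocal state constraint. It holds for the control and for a smooth functional of the velocity, and for $\kappa<2$ the optimal control is infinitely differentiable. Consequently, the best order valid on all convex polygons, and likewise on all convex polyhedra, is $1/2$.

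**Keywords:** optimal control, Stokes equations, state constraints, finite elements, lower error bounds, corner singularities

## 1. Introduction

We ask how fast finite element solutions converge for the problem

$$
\text{(P)}\quad\begin{cases}\text{minimize}& J(v,u):=\frac12\|v-z\|^2_{L^2(\Omega)^d}+\frac\alpha2\|u\|^2_{L^2(\Omega)^d}\\ \text{subject to}& -\Delta v+\nabla p=u,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\Gamma:=\partial\Omega,\\ \text{and}& v\in K,\qquad a\le u(x)\le b\ \text{ a.e. in }\Omega.\end{cases}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, and $K$ is any closed convex subset of $L^\infty(\Omega)^d$ for which a Slater point exists.

This class was analyzed by de los Reyes, Meyer and Vexler (2008), cited below as RMV. Their Theorem 5.1 bounds the control error by the square root of the maximum norm error of the Stokes solver, plus an interpolation term $h^{2-d/2-\varepsilon}$. They deduce the order $1/2$ on convex polygons and $1/4$ on convex polyhedra (Theorem 6.4), and the order $1-\varepsilon$ on polygons without obtuse angles (Theorem 6.5). They judge optimality by comparison with the interpolation error of the control. By that standard, Theorem 6.4 loses half of the possible order.

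Later improvements concern pointwise constraints and scalar equations. In three dimensions, Rösch and Steinig (2012) obtained orders between $3/4$ and $1-\varepsilon$. Casas, Mateos and Vexler (2014) proved the bound $h|\log h|$ in the absence of control constraints; see also the survey by Brenner (2020). For the Stokes system on convex polyhedra, maximum norm estimates are now available from Behringer, Leykekhman and Vexler (2020). Inserted into RMV's theorem they give the order $1/2-\varepsilon$, at which point the interpolation term prevents further progress.

It is classical that solutions of cone-constrained programs can move by the square root of a perturbation, see Bonnans and Shapiro (2000). The same square root appears in the estimates of Merino, Neitzel and Tröltzsch (2011) for finitely many control parameters. We know of no result showing that the Galerkin error actually forces an order below one for (P) on a convex domain.

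In this paper we determine the exact order for simply connected Lipschitz polygons and for convex polyhedra. Let $\kappa\in(1/2,2]$ be the exponent of Definition 2.1. Suppose that the meshes are quasi-uniform and that the elements have fixed degree and satisfy the usual error estimates (Assumption 3.2). Then, for every problem (P) and every $\varepsilon>0$,

$$\|\bar u-\bar u_h\|_{L^2}+\|\bar v-\bar v_h\|_{H^1}+\|\bar p-\bar p_h\|_{L^2}\le C\,h^{\kappa/2-\varepsilon}.\tag{1}$$

Our main result is that each such domain carries one problem, independent of the discretization, with

$$\min\big\{\|\bar u-\bar u_h\|_{L^2},\ \|\bar v-\bar v_h\|_{L^2}\big\}\ge c\,h^{\kappa/2+\varepsilon}\tag{2}$$

for all small $h$. Three consequences follow for the results of RMV.

- Their order $1/2$ is best possible on the class of convex polygons.
- Their order $1/4$ on the class of convex polyhedra can be raised to $1/2$, and no further.
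- The angle $\pi/2$ in their Theorem 6.5 can be raised to $\omega_*\approx126.28^\circ$, and no further.

For $d=2$, estimate (1) also follows from RMV's theorem and known results. The new parts are (2), the case $d=3$ of (1), and a converse of the square root estimate for nested spaces on general meshes (Theorem 5.2).

The constraint behind (2) is a Euclidean ball constraint whose radius depends on two weighted means of the velocity. We do not claim (2) for purely pointwise constraints with constant bounds. For these, the order on convex polygons is at least $1-\varepsilon$ (Remark 6.2).

Sections 2 and 3 fix the continuous and the discrete setting. In Section 4 we construct a bound-preserving interpolation operator. Section 5 contains abstract upper and lower error bounds, which are applied to corner and edge singularities in Section 6.

## 2. Notation and assumptions

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2$ and $L^\infty$ over $\Omega$. The pairing $(u,w):=\int_\Omega u\cdot w\,dx$ is bilinear, also for complex fields. For noninteger $s$, $C^s$ is the Hölder space on $\bar\Omega$. Further,

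$$\mathcal D:=\{\psi\in C_c^\infty(\Omega)^d\mid\nabla\cdot\psi=0\},\qquad C_0:=\{w\in C(\bar\Omega)^d\mid w|_\Gamma=0\},\qquad \varrho(x):=\operatorname{dist}(x,\Gamma).$$

The set of controls with values in $[a,b]$ is denoted by $U_{ab}$. Positive constants $c,C$ never depend on $h$.

Let $Gu=(v,p)$ be the weak solution of the Stokes system, with $p$ of mean zero. Put $Su:=v$ and $f(u):=J(Su,u)$. The operator $S$ is symmetric, and $S(-\Delta\psi)=\psi$ for $\psi\in\mathcal D$.

**Assumption 2.1** *The domain $\Omega$ is a bounded, simply connected Lipschitz polygon or a bounded convex polyhedron. Moreover, $\alpha>0$, $z\in L^2(\Omega)^d$, $a\le b$ in $\mathbb R^d$, and $K\subset L^\infty(\Omega)^d$ is closed and convex. There is $\hat u\in U_{ab}$ with $S\hat u\in\operatorname{int}K$.*

Then (P) has a unique solution $\bar u$, and we set $(\bar v,\bar p):=G\bar u$. RMV also ask for some Sobolev regularity of $\hat u$. All our examples have $\hat u\in H^1(\Omega)^d$ and therefore belong to their class.

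Near a vertex, placed at the origin, $\Omega$ coincides with a cone $\mathcal C$. A number $\lambda\in\mathbb C$ is an *eigenvalue* at this vertex if the Stokes system in $\mathcal C$, with zero force and no-slip condition, has a nontrivial solution $(v,p)$ that is positively homogeneous of degrees $\lambda$ and $\lambda-1$. This solution is required to be of class $H^1\times L^2$ on bounded sets away from the origin.

**Definition 2.1** *The exponent $\kappa$ is the smallest of the following numbers:*

- *the number $2$;*
- *the real parts of all vertex eigenvalues $\lambda\ne1$ with $\operatorname{Re}\lambda>0$;*
- *for $d=3$, the numbers $\pi/\omega$, where $\omega$ runs through the dihedral angles.*

We use the following known facts.

**Proposition 2.1**

*(i) Every vertical strip of finite width contains finitely many eigenvalues, and $\lambda$ is an eigenvalue if and only if $2-d-\lambda$ is one. At a plane corner of angle $\omega$, a number $\lambda\notin\{0,\pm1\}$ is an eigenvalue if and only if*
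$$\sin^2(\lambda\omega)=\lambda^2\sin^2\omega.\tag{3}$$
*One has $\kappa>1$ for convex $\Omega$, and $1/2<\kappa<1$ for nonconvex polygons.*

*(ii) Let $d=2$ and $0<s<\kappa$. Then $G$ is bounded from $L^\infty$ to $H^{1+s}\times H^s$ if $s<1$, and to $C^s\times C^{s-1}$ if $s>1$.*

*(iii) Let $d=3$ and $1<s<\kappa$. If $u=\nabla\cdot\Phi$ for a matrix field $\Phi\in C^{s-1}$, then $\|v\|_{C^s}+\|p\|_{C^{s-1}}\le C\|\Phi\|_{C^{s-1}}$.*

*(iv) Every velocity $v\in H^1(\Omega)^d\cap C(\bar\Omega)^d$ that solves the Stokes system with zero force satisfies $\|v\|_\infty\le C\max_\Gamma|v|$.*

For (i) see Kozlov, Maz'ya and Rossmann (2001, Chapter 5). For (ii) see Dauge (1989) and Grisvard (1985, Chapter 7), and for (iii) see Maz'ya and Rossmann (2010, Section 11.3). Part (iv) is found in Shen (1995) for $d=3$. For $d=2$ it is the biharmonic maximum principle of Pipher and Verchota (1993), applied to the stream function.

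By means of the Newtonian potential, every bounded $u$ has the form required in (iii). Hence, in both dimensions, $S:L^\infty\to C^s$ is bounded for noninteger $s\in(0,\kappa)$.

## 3. Discretization

Let $\{\mathcal T_h\}$ be conforming simplicial meshes with largest cell diameter $h\le1/2$. The velocity space $V_h\subset H_0^1(\Omega)^d\cap C_0$ is finite dimensional and contains the piecewise linear fields in $C_0$. Together with a pressure space, it defines the mixed Galerkin solution $G_hu=(v_h,p_h)$, which we suppose to exist uniquely. We put $S_hu:=v_h$.

**Assumption 3.1** *There is a function $\delta$ with $\delta(h)\to0$ as $h\to0$ such that*
$$\|(S-S_h)u\|_\infty\le C\,\delta(h)\,\|u\|_\infty\qquad\forall\,u\in L^\infty(\Omega)^d.\tag{4}$$
*The control space $U_h$ is a closed subspace of $L^2(\Omega)^d$ containing $\operatorname{span}\{\phi_1,\dots,\phi_n\}^d$, where the $\phi_i$ are nonzero functions with*
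$$\phi_i\ge0,\qquad \sum_i\phi_i=1\ \text{ in }\Omega,\qquad \operatorname{diam}\operatorname{supp}\phi_i\le2h.$$

This covers the control spaces of RMV, piecewise polynomials of any degree, and the choice $U_h=L^2(\Omega)^d$. As in Section 3 of RMV, the discrete problem is

$$(\mathrm P_h)\qquad\min\ f_h(u_h):=J(S_hu_h,u_h)\quad\text{s.t.}\quad u_h\in U_h\cap U_{ab},\quad S_hu_h\in K.$$

Its solution is denoted by $\bar u_h$, and $(\bar v_h,\bar p_h):=G_h\bar u_h$. Assumptions 2.1 and 3.1 are in force throughout, and we abbreviate

$$\beta=\beta(h):=\delta(h)+h^2|\log h|.$$

The next assumption is needed only in Section 6.

**Assumption 3.2** *The meshes are shape regular and quasi-uniform, and $V_h$ consists of piecewise polynomials of degree at most $k$, with $k\ge1$ fixed. For every $s\in(0,\kappa)$, estimate (4) holds with $\delta(h)=h^s$, and*
$$\|(G-G_h)u\|_{H^1\times L^2}\le C\,h^{\min\{s,1\}}\|u\|_\infty.\tag{5}$$

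**Remark 3.1** For the usual inf-sup stable pairs, (5) is the standard energy estimate. Estimate (4) with $\delta(h)=h^s$ follows from Proposition 2.1 in the cases below, under the mesh hypotheses of the cited papers. Logarithms are absorbed by decreasing $s$, and the infima run over the discrete spaces.

- On convex polygons, for the Taylor–Hood and Mini elements, Durán and Nochetto (1990) give
$$\|v-v_h\|_\infty\le Ch|\log h|^3\big(\inf\|v-w_h\|_{W^{1,\infty}}+\inf\|p-q_h\|_\infty\big).$$
- On convex polyhedra, for Taylor–Hood elements of degree at least three, Behringer, Leykekhman and Vexler (2020) give
$$\|v-v_h\|_\infty\le C|\log h|^2\big(\inf\|v-w_h\|_\infty+h\inf\|p-q_h\|_\infty\big).$$
- On nonconvex polygons one combines (5) with nodal interpolation and the discrete Sobolev inequality $\|w_h\|_\infty\le C|\log h|^{1/2}\|w_h\|_{H^1}$.

## 4. Interpolation estimates

RMV work with the quasi-interpolant of Carstensen (1999),

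$$\Pi u(x)=\int_\Omega P(x,y)u(y)\,dy,\qquad P(x,y):=\sum_i\frac{\phi_i(x)\phi_i(y)}{\int_\Omega\phi_i}.$$

It preserves bounds and integrals, but in general not first moments. We correct the first moments without losing positivity.

Extend $\Pi$ to functions on $\mathbb R^d$ by $\Pi u:=u$ outside $\Omega$. We call an operator *doubly stochastic* if it preserves nonnegativity, constants and integrals. Its *range of dependence* is at most $L$ if its value at $x$ depends only on values in the closed ball $B_L(x)$. The operator $\Pi$ is symmetric and doubly stochastic, with range of dependence at most $2h$.

**Lemma 4.1** *There is a doubly stochastic integral operator $\mathcal M$ on $\mathbb R^d$, with range of dependence at most $Ch$, such that $\mathcal M\Pi q=q$ for all affine functions $q$.*

*Proof.* The defects $e_j:=\Pi x_j-x_j$ satisfy $|e_j|\le2h$. By the symmetry of $P$, for every test function $\varphi$,

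$$\int e_j\varphi\,dx=-\frac12\iint P(x,y)(y_j-x_j)\big(\varphi(y)-\varphi(x)\big)\,dx\,dy.$$

Hence $e_j=\nabla\cdot A_j$ with the vector measure

$$\langle A_j,\Psi\rangle:=\frac12\iint\int_0^1P(x,y)(y_j-x_j)\,(y-x)\cdot\Psi\big(x+\theta(y-x)\big)\,d\theta\,dx\,dy.$$

Its total variation on any ball of radius $r\ge h$ is at most $Ch^2r^d$.

Let $\zeta$ be a smooth radial mollifier that is positive exactly on the open unit ball. Put $\zeta_H:=H^{-d}\zeta(\cdot/H)$ with $H=\Lambda h$, where $\Lambda\ge1$ is fixed below. Until then, the constants do not depend on $\Lambda$.

Let $A$ be the matrix field with columns $\zeta_{2H}*A_j$, and let $B$ be the one with columns $\nabla(\zeta_H*\Pi x_j)$. Then

$$|A|+H|\nabla A|\le Ch^2,\qquad |B-I|+H|\nabla B|\le C/\Lambda.$$

For large $\Lambda$, the field $Q:=AB^{-1}$ is therefore smooth, and $|Q|+H|\nabla Q|\le Ch^2$. Define

$$\mathcal M\varphi:=\zeta_{2H}*\varphi-\nabla\cdot\big(Q\,\nabla(\zeta_H*\varphi)\big).$$

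The kernel of the second term vanishes for $|x-y|>H$ and is bounded by $C\Lambda^{-2}H^{-d}$. The kernel of the first term is at least $cH^{-d}$ for $|x-y|\le H$. Thus $\mathcal M$ has a nonnegative kernel once $\Lambda$ is large enough.

The second term annihilates constants and is a divergence, so $\mathcal M$ is doubly stochastic. Finally, $QB=A$ gives

$$\mathcal M\Pi x_j=x_j+\zeta_{2H}*e_j-\nabla\cdot(\zeta_{2H}*A_j)=x_j.\qquad∎$$

**Lemma 4.2** *There is a map $R_h:U_{ab}\to U_h\cap U_{ab}$ such that, uniformly in $u\in U_{ab}$,*
$$\|R_hu\|\le\|u\|,\qquad\|S(u-R_hu)\|_\infty\le Ch^2|\log h|.\tag{6}$$
*In particular, $\|Su-S_hR_hu\|_\infty\le C\beta$.*

*Proof.* Let $u_0$ be the point of $[a,b]$ closest to the origin, and extend $u$ by $u_0$ outside $\Omega$. The operator $\mathcal R:=\Pi\mathcal M^*$ and its adjoint $\mathcal R^*=\mathcal M\Pi$ are doubly stochastic, with range of dependence at most $L=Ch$. Acting componentwise, set $R_hu:=(\mathcal Ru)|_\Omega$. This function belongs to $U_h\cap U_{ab}$.

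The function $q(\xi):=|\xi|^2-|u_0|^2$ is convex, nonnegative on $[a,b]$, and zero at $u_0$. By Jensen's inequality,

$$\int_\Omega q(\mathcal Ru)\le\int_{\mathbb R^d}\mathcal R\big(q(u)\big)=\int_\Omega q(u).$$

This is the first estimate.

Let $\mathcal E$ be the fundamental velocity tensor of the Stokes system. It is $O(|x|^{-1})$ for $d=3$ and logarithmic for $d=2$, and $|\nabla^2\mathcal E(x)|\le C|x|^{-d}$. The function $u-\mathcal Ru=(I-\mathcal R)(u-u_0)$ is bounded and has compact support. Its potential $v^0:=\mathcal E*(u-\mathcal Ru)$ is of class $C^1$, and

$$v^0(x)=\int_\Omega\big[(I-\mathcal R^*)\mathcal E(x-\cdot)\big](y)\,\big(u(y)-u_0\big)\,dy.$$

The operator $\mathcal R^*$ is positive and reproduces affine functions. By Taylor's formula, the bracket is at most $CL^2|x-y|^{-d}$ in modulus for $|x-y|\ge2L$. The integral of its modulus over $B_{2L}(x)$ is at most $2\int_{B_{3L}(0)}|\mathcal E|$. Therefore $|v^0|\le Ch^2|\log h|$ on $\bar\Omega$.

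The field $S(u-R_hu)-v^0$ solves the Stokes system in $\Omega$ with zero force and boundary values $-v^0$. Proposition 2.1(iv) gives the second estimate, and (4) gives the last assertion. ∎

## 5. Convergence analysis

### 5.1. The upper bound

We compare feasible points of the two problems, as in Falk (1973), Meyer (2008) and RMV. Because of Lemma 4.2, no regularity of $\bar u$ is needed.

**Theorem 5.1** *For small $h$, problem $(\mathrm P_h)$ has a unique solution, and $\|\bar u-\bar u_h\|\le C\sqrt{\beta(h)}$.*

*Proof.* Let $K$ contain the closed ball of radius $r$ around $S\hat u$. By convexity,

$$(1-\theta)v+\theta S\hat u+y\in K\qquad\text{if }v\in K,\quad 0<\theta\le1,\quad \|y\|_\infty\le\theta r.$$

Let $\theta$ be a sufficiently large fixed multiple of $\beta$. By Lemma 4.2, the control $u_d:=R_h((1-\theta)\bar u+\theta\hat u)$ is feasible for $(\mathrm P_h)$, and $f_h(u_d)\le f(\bar u)+C\beta$. In particular, $\bar u_h$ exists and is unique.

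By (4), the control $u_c:=(1-\theta)\bar u_h+\theta\hat u$ is feasible for (P), and $f(u_c)\le f_h(\bar u_h)+C\beta$. Strong convexity and $f_h(\bar u_h)\le f_h(u_d)$ yield

$$\tfrac\alpha2\|u_c-\bar u\|^2\le f(u_c)-f(\bar u)\le C\beta.$$

Since $\|u_c-\bar u_h\|\le C\beta$, the claim follows. ∎

### 5.2. Problems that attain the square root

We now prescribe the optimal control and construct $K$ around it. Let $\alpha>0$ and $a<0<b$ be arbitrary, and let $z=0$.

**Definition 5.1** *A nonzero control $\bar u\in L^\infty(\Omega)^d\cap H^1(\Omega)^d$ is called representable if there is $g\in L^1(\Omega)^d$ with $(\bar u,e)=(g,Se)$ for all $e\in L^\infty(\Omega)^d$.*

Every nonzero $\bar u\in\mathcal D$ is representable, with $g=-\Delta\bar u$.

Fix a representable $\bar u$, scaled so that $2\bar u\in U_{ab}$. Put $\bar v:=S\bar u$ and

$$\ell_0(w):=(\bar v+\alpha g,w).$$

Choose $\psi\in\mathcal D\setminus\{0\}$ with $\ell_0(\psi)=0$ and $-2\Delta\psi\in U_{ab}$, and put

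$$\ell_1(w):=(\psi+\alpha\Delta^2\psi,w).$$

We equip control-velocity pairs with the inner product $\langle(e,w),(e',w')\rangle:=\alpha(e,e')+(w,w')$. Let $X:=(\bar u,\bar v)$ and $D:=(-\Delta\psi,\psi)$ be two such pairs. For bounded $e$ and $w$, Definition 5.1 and $S\Delta^2\psi=-\Delta\psi$ give

$$|\langle X,(e,w)\rangle-\ell_0(w)|+|\langle D,(e,w)\rangle-\ell_1(w)|\le C\|w-Se\|_\infty.\tag{7}$$

In particular,

$$m_0:=\ell_0(\bar v)=\langle X,X\rangle>0,\qquad m_1:=\ell_1(\psi)=\langle D,D\rangle>0,\qquad\ell_1(\bar v)=\langle X,D\rangle=\ell_0(\psi)=0.$$

**Assumption 5.1** *We are given a compact metric space $\Xi$, a continuous function $t:\Xi\to[0,\infty)$, and seminorms $N_\xi\le\|\cdot\|_\infty$ on $L^\infty(\Omega)^d$, $\xi\in\Xi$, such that:*

- *$\xi\mapsto N_\xi(w)$ is continuous for each $w\in C_0$;*
- *for some $\xi_0\in\Xi$, $t(\xi_0)=0$ and $N_{\xi_0}$ vanishes on $C_0$;*
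- *$N_\xi(\psi)\le C\,t(\xi)$ for all $\xi\in\Xi$.*

Choose $\gamma>0$ such that $\gamma\|\bar v\|_\infty\le m_0/2$ and $\gamma N_\xi(\psi)\le m_1t(\xi)/2$ on $\Xi$. Define

$$F_\xi(w):=\gamma N_\xi(w)-\ell_0(w)-t(\xi)\ell_1(w),\qquad K:=\{v\mid F_\xi(v-\bar v)\le0\ \ \forall\,\xi\in\Xi\}.\tag{8}$$

**Lemma 5.1** *The set (8) satisfies Assumption 2.1 with $\hat u=2\bar u$, and $\bar u$ is the solution of (P).*

*Proof.* The functions $F_\xi$ are convex and uniformly Lipschitz on $L^\infty$, so $K$ is closed and convex. Since $F_\xi(\bar v)\le-m_0/2$ for all $\xi$, the state $2\bar v$ is an interior point of $K$. The constraint with index $\xi_0$ shows that

$$\ell_0(v-\bar v)\ge0\qquad\forall\,v\in K\cap C_0.\tag{9}$$

The control $\bar u$ is feasible. For any feasible $u$, (7) and (9) give $f'(\bar u)(u-\bar u)=\ell_0(Su-\bar v)\ge0$. ∎

Thus the single constraint $\xi_0$ determines the continuous solution. The next lemma shows that if only constraints with larger $t$ are active in $(\mathrm P_h)$, then the discrete solution is displaced in proportion to $t$. We write

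$$w:=\bar v_h-\bar v,\qquad Z_h:=\{\xi\in\Xi\mid F_\xi(w)=0\}.$$

**Lemma 5.2** *There are $c_1,C_1>0$ with the following property for small $h$. If $C_1\beta\le\tau\le1$ and $t\ge\tau$ on $Z_h$, then $\ell_1(w)\ge c_1\tau$.*

*Proof.* Put $\sigma:=\tau\min\{1,m_1/(6m_0)\}$ and

$$\tilde u:=(1-\sigma)\bar u-\Delta\psi\in U_{ab},\qquad\tilde u_h:=R_h\tilde u,\qquad \tilde w:=S_h\tilde u_h-\bar v.$$

By Lemma 4.2, $\tilde w=\psi-\sigma\bar v+y$ with $\|y\|_\infty\le C\beta$. If $C_1$ is large, we obtain for $\xi\in Z_h$

$$F_\xi(\tilde w)\le-\tfrac12m_1t(\xi)+\tfrac32m_0\sigma+C\beta\le-\tfrac14m_1\tau+C\beta<0.$$

By continuity, $F_\xi(\tilde w)<0$ on an open neighborhood of $Z_h$. On the compact complement of this neighborhood, $F_\xi(w)$ is bounded above by a negative number. By convexity, $\bar u_h+\theta(\tilde u_h-\bar u_h)$ is therefore feasible for $(\mathrm P_h)$ if $\theta>0$ is small enough.

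Introduce the pairs $E:=(\bar u_h-\bar u,w)$ and $Y:=(\tilde u_h-\tilde u,y)$. The optimality of $\bar u_h$ gives

$$0\le f_h'(\bar u_h)(\tilde u_h-\bar u_h)=\langle X+E,\ D-\sigma X+Y-E\rangle.$$

Expanding, and using $\langle X,D\rangle=0$ and $\langle E,Y-E\rangle\le\frac14\langle Y,Y\rangle$, we arrive at

$$\sigma m_0\le\langle D,E\rangle-(1+\sigma)\langle X,E\rangle+\langle X,Y\rangle+\tfrac14\langle Y,Y\rangle.\tag{10}$$

By (4), the right-hand side of (7) is at most $C\beta$ for both $E$ and $Y$. Together with (9), this gives

$$\langle D,E\rangle\le\ell_1(w)+C\beta,\qquad\langle X,E\rangle\ge-C\beta,\qquad\langle X,Y\rangle\le C\beta.$$

Moreover, the two estimates in (6) imply

$$\|\tilde u_h-\tilde u\|^2\le2(\tilde u,\tilde u-\tilde u_h)=2\big((1-\sigma)g+\Delta^2\psi,\ S(\tilde u-\tilde u_h)\big)\le C\beta,$$

so $\langle Y,Y\rangle\le C\beta$. Hence (10) yields $\ell_1(w)\ge\sigma m_0-C\beta$. The assertion follows after enlarging $C_1$. ∎

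A first application is a converse of Theorem 5.1. It requires neither quasi-uniformity nor a fixed polynomial degree.

**Theorem 5.2** *Let $h_j\to0$ and $V_{h_1}\subset V_{h_2}\subset\cdots$. With the data and the representable control $\bar u$ fixed above, set*
$$\epsilon_j:=\min_{v_h\in V_{h_j}}\|\bar v-v_h\|_\infty,$$
*and suppose that $\epsilon_j>0$ and $\beta(h_j)=o(\sqrt{\epsilon_j})$. Then there is a set $K$ satisfying Assumption 2.1 such that $\bar u$ solves (P) and*
$$|\ell_1(\bar v_{h_j}-\bar v)|\ge c\sqrt{\epsilon_j}\qquad\text{for all large }j.$$

*Proof.* Let $\Xi:=\mathbb N\cup\{\infty\}$ be the one-point compactification. Put $t(i):=\sqrt{\epsilon_i}$ and $N_i:=\operatorname{dist}_{L^\infty}(\cdot,V_{h_i})$, and define the values at $\infty$ as limits. The union of the spaces is dense in $C_0$, and $N_i(\psi)\le C\beta(h_i)\le Ct(i)$ by (4). Thus Assumption 5.1 holds with $\xi_0=\infty$. Let $K$ be given by (8).

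For $w=\bar v_{h_j}-\bar v$ and $i\ge j$, nestedness gives $N_i(w)=t(i)^2$. If $|\ell_1(w)|\ge\gamma t(j)/2$, we are done. Otherwise let $i\in Z_{h_j}$. If $i\le j$, then $t(i)\ge t(j)$. If $i>j$, then $F_j(w)\le0=F_i(w)$ implies

$$\gamma t(i)^2\ge\gamma t(j)^2-t(j)|\ell_1(w)|\ge\tfrac12\gamma t(j)^2.$$

So Lemma 5.2 applies with $\tau=t(j)/2$ for large $j$. ∎

## 6. Concrete settings

From now on Assumption 3.2 holds as well. We construct an example that, unlike the one in Theorem 5.2, does not depend on the discretization.

### 6.1. Singular velocities

The singular coefficients below are extracted with dual singular solutions. This is a classical device, see for instance Grisvard (1985).

**Lemma 6.1** *There is a representable control $\bar u$, depending only on $\Omega$, such that $\bar v=S\bar u$ satisfies*
$$\max_{\varrho(x)\le h}|\bar v(x)-v_h(x)|\ge c\,h^{\kappa+\varepsilon}\qquad\forall\,v_h\in V_h\tag{11}$$
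*for every $\varepsilon>0$ and all small $h$. If $\kappa<2$, then $\bar u\in\mathcal D$. If $\kappa<2$ is the real part of a vertex eigenvalue, then (11) also holds with $\varepsilon=0$.*

*Proof.* Let $\chi$ be a smooth radial function that vanishes near $\{|x|\le1/2\}$ and equals one near $\{|x|\ge1\}$.

In the first two cases the origin is a vertex of $\Omega$, and $\Omega\cap B_{2r_0}(0)=\mathcal C\cap B_{2r_0}(0)$. The cells containing the origin cover $\Omega\cap B_{c_0h}(0)$ for some $c_0\in(0,1]$. Hence, for $y\in\mathcal C$ with $|y|\le1$,

$$r\mapsto v_h(ry)\ \text{ is a polynomial of degree at most }k\text{ on }[0,c_0h].\tag{12}$$

*Case 1: $\kappa=2$.* Take $\Psi\in\mathcal D\setminus\{0\}$ supported in $\{r_0/2<|x|<r_0\}$, and define

$$\bar v(x):=\sum_{j\ge1}j^{-2}4^{-j}\,\Psi(2^jx).$$

Define $\bar u:=-\Delta\bar v$ and $g:=\Delta^2\bar v$ term by term. The series for $\bar u$ converges in $L^\infty\cap H^1$, and the one for $g$ converges in $L^1$. So $\bar u$ is representable and $S\bar u=\bar v$.

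On some ray, $\Psi$ is not a polynomial of the radius on $[r_0/2,r_0]$. Apply (12) on this ray and consider the first summand with $2^{-j}r_0\le c_0h$. By scaling, the left-hand side of (11) is at least $ch^2|\log h|^{-2}$.

*Case 2: $\kappa=\operatorname{Re}\lambda<2$ for a vertex eigenvalue $\lambda\neq1$.* Let $(v^*,p^*)$ be a homogeneous solution for the eigenvalue $2-d-\lambda$. Then $v^*\ne0$, since otherwise $p^*$ would be a nonzero constant of nonzero degree. The flux of $v^*$ through $\mathcal C\cap\{|x|=r\}$ is independent of $r$ and homogeneous of degree $1-\lambda$. It therefore vanishes.

Consequently, $\nabla\chi\cdot v^*$ belongs to $H_0^1(\mathcal A)$ and has mean zero, where $\mathcal A:=\mathcal C\cap\{1/2<|x|<1\}$. By Bogovskii's theorem (Galdi, 1994, Section III.3), it is the divergence of some $v^\circ\in H_0^2(\mathcal A)^d$. Put

$$\varphi:=\chi v^*-v^\circ,\qquad\eta:=-\Delta\varphi+\nabla(\chi p^*),$$
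$$\varphi_r:=r^{2-d-\lambda}\varphi(\cdot/r),\qquad\eta_r:=r^{-d-\lambda}\eta(\cdot/r).$$

The field $\eta$ belongs to $L^2$ and vanishes outside $\mathcal A$. The field $\varphi_r$ is solenoidal, vanishes for $|x|\le r/2$, and equals $v^*$ for $|x|\ge r$. Hence $S(\eta_r-\eta_{r_0})=\varphi_r-\varphi_{r_0}$ for $r<r_0$. For $u\in\mathcal D$ supported in $\{r<|x|<r_0/2\}$, the symmetry of $S$ gives

$$(Su,\eta_r)=(u,v^\sharp),\qquad v^\sharp:=S\eta_{r_0}+v^*.\tag{13}$$

Suppose that $(u,v^\sharp)=0$ for all $u\in\mathcal D$ supported in $\{|x|<r_0/2\}$. Then $v^\sharp$ is free of curl and divergence in $\mathcal C\cap\{|x|<r_0/2\}$. Its extension by zero across a flat piece of $\Gamma$ is locally in $H^1$ and has the same two properties, so it is harmonic. Analyticity forces $v^\sharp=0$ in $\mathcal C\cap\{|x|<r_0/2\}$. This is impossible, because $S\eta_{r_0}$ is in $H^1$ near the origin and $v^*$ is not.

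We can thus choose such a field $\bar u\in\mathcal D$ with $c_*:=(\bar u,v^\sharp)\neq0$. For all small $r$, (13) becomes

$$\int_{\mathcal A}\bar v(ry)\cdot\eta(y)\,dy=c_*r^\lambda.$$

By (12), the same integral with $v_h$ in place of $\bar v$ is a polynomial in $r$ of degree at most $k$ on $[0,c_0h]$. Since $r^\lambda$ is not a polynomial, scaling shows that its uniform distance from these polynomials on $[0,c_0h]$ equals $ch^\kappa$ with $c>0$. This proves (11) with $\varepsilon=0$.

*Case 3: $d=3$ and $\kappa=\pi/\omega<2$ for an edge, and Case 2 does not apply.* Choose coordinates $x=(x',x_3)$, with polar angle $\theta$ of $x'$, such that $\Omega$ coincides with the wedge $0<\theta<\omega$ for $|x'|,|x_3|<2r_0$. Fix $\vartheta\in C_c^\infty(-r_0,r_0)\setminus\{0\}$. On the plane sector define

$$v^*:=|x'|^{-\kappa}\sin(\kappa\theta),\qquad\varphi_r:=\chi(\cdot/r)\,v^*,\qquad\eta:=-\Delta_{x'}(\chi v^*).$$

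For $u\in\mathcal D$ and $(v,p)=Gu$, put

$$M(r):=\iint v_3(ry,x_3)\,\eta(y)\,\vartheta(x_3)\,dy\,dx_3.$$

Testing the third momentum equation with $(\varphi_r-\varphi_{r_0})\vartheta$ gives

$$r^{-\kappa}M(r)=r_0^{-\kappa}M(r_0)+\int_\Omega(\varphi_r-\varphi_{r_0})\,\big(u_3\vartheta+p\vartheta'+v_3\vartheta''\big)\,dx.$$

The last factor is bounded by Proposition 2.1(iii), and $\|\varphi_r-v^*\|_{L^1}\le Cr^{2-\kappa}$ on the sector. Therefore

$$M(r)=c_*(u)\,r^\kappa+O(r^2),\tag{14}$$

where $c_*(u)$ is the right-hand side above with $v^*$ in place of $\varphi_r$.

To make $c_*(u)$ nonzero, take a test function $\Psi$ on the open sector with $\int v^*\partial_1\Psi\ne0$. For small $\nu>0$ let

$$\Phi:=\nu\,\Psi(x'/\nu)\,\vartheta(x_3),\qquad u:=(-\partial_3\Phi,\,0,\,\partial_1\Phi)\in\mathcal D.$$

The term of $c_*(u)$ containing $u_3$ is a fixed nonzero multiple of $\nu^{2-\kappa}$. By Proposition 2.1(iii), the other terms are bounded by $C\|\Phi\|_{C^{s-1}}\le C\nu^{2-s}$ with $1<s<\kappa$. So $c_*(u)\ne0$ for small $\nu$. We fix such a control as $\bar u$.

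Denote the left-hand side of (11) by $W$, and let $\mu:=h^{\varepsilon/2}$. Call $x_3\in(-r_0,r_0)$ *good* if $(0,x_3)$ has distance at least $\mu h$ from all mesh vertices on the edge. The remaining $x_3$ form a set of measure at most $C\mu$.

For good $x_3$, the point $(0,x_3)$ lies on a mesh edge, and the nodal hat functions of both endpoints are at least $\mu$ there. They remain positive within a distance $c\mu h$, so every cell meeting this neighborhood contains the mesh edge. Hence $r\mapsto v_h(ry,x_3)$ is a polynomial of degree at most $k$ on $[0,c\mu h]$ for $y$ in the sector with $|y|\le1$.

Now take the difference of order $k+1$ of $M$ at the points $r,2r,\dots,(k+2)r$, where $r:=c\mu h/(k+2)$. By (14), its modulus is at least $cr^\kappa$, because the derivative of order $k+1$ of $r^\kappa$ has no zero. For good $x_3$ this difference annihilates $v_h$, so these $x_3$ contribute at most $CW$. The others contribute at most $C\mu r^s$ for any $s\in(1,\kappa)$, since $\bar v\in C^s$. Thus

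$$cr^\kappa\le CW+C\mu r^s.$$

For $s$ close to $\kappa$ we have $\mu r^{s-\kappa}\to0$ as $h\to0$. It follows that $W\ge cr^\kappa\ge ch^{\kappa+\varepsilon}$. ∎

### 6.2. The exact order

Take a small positive multiple of the control in Lemma 6.1, and apply the construction of Section 5.2 with

$$\Xi:=\bar\Omega,\qquad t:=\varrho^{\kappa/2},\qquad N_x(w):=\lim_{r\downarrow0}\|w\|_{L^\infty(\Omega\cap B_r(x))}.$$

For continuous $w$ we have $N_x(w)=|w(x)|$. Assumption 5.1 holds with any $\xi_0\in\Gamma$, because $\psi$ has compact support. The set (8) becomes

$$K=\Big\{v\in L^\infty(\Omega)^d\ \Big|\ \gamma\,|v(x)-\bar v(x)|\le\ell_0(v-\bar v)+\varrho(x)^{\kappa/2}\,\ell_1(v-\bar v)\ \text{ a.e. in }\Omega\Big\}.\tag{15}$$

We can now state the main result.

**Theorem 6.1** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\varepsilon>0$.*

*(i) Every problem (P) satisfies (1) for all small $h$.*

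*(ii) Let $\alpha>0$, $a<0<b$ and $z=0$, and let $K$ be the set (15), which depends neither on $\varepsilon$ nor on the discretization. Then, for all small $h$,*
$$|\ell_1(\bar v_h-\bar v)|\ge h^{\kappa/2+\varepsilon},\tag{16}$$
*and (2) holds. The functional $\ell_1$ has a density in $C_c^\infty(\Omega)^d$. The control constraints are inactive at $\bar u$, and $\bar u\in C_c^\infty(\Omega)^d$ if $\kappa<2$.*

*Proof.* (i) For $s<\kappa$, Theorem 5.1 gives $\|\bar u-\bar u_h\|\le Ch^{s/2}$. For the velocity and the pressure, write

$$G\bar u-G_h\bar u_h=G(\bar u-\bar u_h)+(G-G_h)\bar u_h$$

and use (5).

(ii) It suffices to treat small $\varepsilon$. We may thus suppose that $s:=\kappa-\varepsilon/8$ satisfies $s>1/2$, $s\ne1$ and $s>\kappa/2+\varepsilon$. We use $\delta(h)=h^s$, so that $\beta\le Ch^s$. Put

$$w:=\bar v_h-\bar v,\qquad W:=\max_{\varrho(x)\le2h}|w(x)|,\qquad m:=\min\{s,1\}.$$

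By Lemma 6.1,

$$W\ge ch^{\kappa+\varepsilon/8}.\tag{17}$$

We first bound $w$ close to the wall. Let $T$ be a cell contained in $\{\varrho\le2h\}$, and let $q$ be a Taylor polynomial of $\bar v$ of degree $\lfloor s\rfloor$ at a point of $T$. Write $[\cdot]_{m,T}$ for the Hölder seminorm of exponent $m$ on $T$. Then

$$\|\bar v-q\|_{L^\infty(T)}+h^m[\bar v-q]_{m,T}\le Ch^s.$$

An inverse estimate for $\bar v_h-q$, followed by (17), gives

$$h^m[w]_{m,T}\le C(W+h^s)\le Ch^{-\varepsilon/4}W.$$

If $\varrho(x)\le h$, the segment from $x$ to a nearest boundary point meets a bounded number of cells, all of the above kind. Since $w=0$ on $\Gamma$,

$$|w(x)|\le C\,\big(\varrho(x)/h\big)^m\,h^{-\varepsilon/4}\,W.\tag{18}$$

Suppose now that (16) fails. Let $x\in Z_h$ with $\varrho(x)\le h$, and let $y$ be a point at which $W$ is attained. From $F_y(w)\le0=F_x(w)$ and (17) we infer, for small $h$,

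$$\gamma|w(x)|\ge\gamma W-(2h)^{\kappa/2}|\ell_1(w)|\ge\gamma W-2h^{\kappa+\varepsilon}\ge\tfrac12\gamma W.$$

Since $m>1/2$, comparison with (18) gives $\varrho(x)\ge ch^{1+\varepsilon/2}$. The same bound is trivial for points of $Z_h$ with $\varrho(x)>h$. Hence

$$t\ge\tau:=ch^{\kappa/2+\varepsilon/2}\qquad\text{on }Z_h.$$

As $\beta=o(\tau)$, Lemma 5.2 yields $\ell_1(w)\ge c_1\tau>h^{\kappa/2+\varepsilon}$ for small $h$. This contradiction proves (16). Finally,

$$|\ell_1(w)|\le C\|w\|\le C\|\bar u-\bar u_h\|+Ch^s$$

gives (2). The remaining assertions hold by construction. ∎

**Remark 6.1** For $\kappa<2$, the optimal control of this example has piecewise linear interpolation error $O(h^2)$. The actual error has order $\kappa/2<1$, even if the control is not discretized at all. The interpolation error of the control therefore does not determine the attainable order for (P).

### 6.3. Dependence on the domain

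We say that an order *holds* on $\Omega$ if the left-hand side of (1) is of that order for every problem satisfying Assumption 2.1. The discretization is any one that satisfies Assumptions 3.1 and 3.2.

**Corollary 6.1**

*(i) The order $1/2$ holds on every convex polygon and on every convex polyhedron. No larger order holds on all convex polygons, and none holds on all convex polyhedra.*

*(ii) On a polygon, all orders below one hold if and only if no angle exceeds $\omega_*\approx126.28^\circ$. On a convex polyhedron with an obtuse dihedral angle, some order below one fails.*

*(iii) The order $1/4$ holds on all simply connected Lipschitz polygons, and no larger order does.*

*Proof.* By Theorem 6.1, every order below $\kappa/2$ holds and every order above $\kappa/2$ fails. The positive statements in (i) and (iii) thus follow from Proposition 2.1(i).

Apply the implicit function theorem to $\sin(\lambda\omega)+\lambda\sin\omega=0$ at $(\lambda,\omega)=(1,\pi)$ and at $(1/2,2\pi)$. This gives roots $\lambda\ne1$ of (3) that tend to $1$ as $\omega\uparrow\pi$, and to $1/2$ as $\omega\uparrow2\pi$. For a right prism over a regular $n$-gon, $\kappa\le n/(n-2)$. This proves the negative statements in (i) and (iii).

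For (ii), equation (3) has no root $\lambda\neq1$ with $0<\operatorname{Re}\lambda<2$ precisely when $\omega\le\omega_*$; see Blum and Rannacher (1980) and Dauge (1989). For an obtuse dihedral angle, $\kappa\le\pi/\omega<2$. ∎

Table 1 lists some orders obtained from the roots of (3).

Table 1. Worst-case order on polygons (rounded).

| largest angle | $\le\omega_*$ | $135^\circ$ | $150^\circ$ | $170^\circ$ | $270^\circ$ |
|---|---|---|---|---|---|
| $\kappa/2$ | 1 | 0.943 | 0.767 | 0.563 | 0.272 |

**Remark 6.2** The set (15) cannot be replaced by a pointwise constraint with constant bounds. Suppose that $K=\{v\mid v(x)\in M\text{ a.e.}\}$ for a closed convex set $M\subset\mathbb R^d$. The Slater condition and the no-slip condition force $0\in\operatorname{int}M$. By Proposition 2.1 and (4), for small $h$ all continuous and discrete states with controls in $U_{ab}$ then satisfy the constraint in a fixed strip along $\Gamma$. The problem is thus equivalent to one with interior constraints. On every convex polygon, Theorem 6.6 of RMV gives the order $1-\varepsilon$ for it, for the elements covered there. Theorem 6.1 shows that this order extends to all convex state constraints exactly when no angle exceeds $\omega_*$.
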